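# Learning real-time automata through timing noise

Claude

*Autonomous unpublished manuscript*

**Abstract** Active learning algorithms for timed automata assume that the system perceives exactly the delays that the learner requests. We drop this assumption. Timed words pass through an unknown random channel whose disturbances are independent and identically distributed over the actions, and a test reveals only whether one run accepted. The goal is to predict, within $\varepsilon$, the acceptance probability of words of length at most $\ell$. For deterministic and probabilistic real-time automata, we achieve this in polynomial time under every monotone channel, including jitter and latency of any law and size. With equivalence queries, the guarantee is uniform over a grid of exponentially many delays. With random examples instead, it holds for most words under any distribution on real delays. For a fixed number of clocks with hidden resets and unary constants, we obtain polynomial time under additive noise of polynomially bounded range and density. Both results rest on a threshold theorem for Hankel matrices of unbounded rank: entrywise approximability at rank $r$ with error of order $r^{-\alpha}$ suffices for polynomial-time learning if $\alpha>1/2$, and does not suffice if $\alpha=1/2$. Our hypotheses are efficiently computable predictors rather than automata.

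**Keywords** automaton learning, active learning, real-time automata, timing noise, Hankel matrix

## 1 Introduction

Angluin's algorithm $L^*$ [1] identifies a regular language by asking membership and equivalence queries. Its usefulness for black-box systems comes from the fact that a membership query is an experiment: the learner resets the system, supplies a word and observes the outcome.

An, Wang, Zhan, Zhan and Zhang [2] carried this method over to real-time automata (RTAs) [3], whose single clock is reset by every action. Their teacher is reliable, and for a timed system this means in particular that every requested delay is realized exactly. A physical tester cannot ensure this. Its actions suffer jitter and latency, whose laws it does not know. Once the noise is comparable to the width of the guards, repeating a test and taking a majority no longer recovers the intended answer. What remains observable is the probability $f(\omega)$ that a requested word $\omega$ is accepted.

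In this paper, we show that $f$ can be learned efficiently, to accuracy $\varepsilon$ on words of length at most $\ell$. The disturbances of different actions are independent and identically distributed, and the learner is given upper bounds on the parameters below.

- **Real-time automata (Theorem 3).** Let the target be a deterministic or probabilistic RTA with $n$ locations and at most $m$ guard intervals per location and action. The channel need only be monotone in the requested delay. On a grid of $2^b$ delays, tests and equivalence queries yield uniform error $\varepsilon$ in time polynomial in $n,m,|\Sigma|,b,\ell$ and $1/\varepsilon$. For real delays, tests and unlabeled examples yield a distribution-free PAC guarantee, at a cost independent of the timing constants. Neither bound depends on the channel.
- **Timed automata (Theorem 5).** Let the target have $k$ clocks, hidden resets and constants at most $K$. Let the noise be additive, with magnitude at most $K$ and density at most $\rho$. Then uniform error $\varepsilon$ over all real delays is reached in time $\mathrm{poly}(n,|\Sigma|)\cdot(kK\ell\rho/\varepsilon)^{O(k)}$.
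- **A threshold (Theorems 2 and 4).** Suppose that the Hankel matrix $(f(uv))_{u,v}$ of a $[0,1]$-valued function over a finite alphabet is entrywise within $Ar^{-\alpha}$ of rank $r$, for every $r$. For each fixed $\alpha>1/2$, the function is learnable in time polynomial in $A,|\Sigma|,\ell$ and $1/\varepsilon$. For $\alpha=1/2$, exponentially many queries can be necessary.

The main difficulty is that noise destroys finiteness. An action that arrives late lengthens one delay and shortens the next, so the channel carries a real number from step to step. Even a deterministic RTA with four locations then has a Hankel matrix of infinite rank (Example 1). Discretizing this number gives rank $r$ and error of order $1/r$. That is of no use to a learner whose analysis multiplies the error by a factor of $r$ or more.

We therefore change the $L^*$ scheme in four ways. First, in Subsection 3.3, the hypothesis solves a least-squares problem along the input word, with an error bound that does not depend on the size of the table. Second, in Subsection 3.4, progress is measured by two determinants instead of the number of distinct rows. Third, in the same subsection, the partition of time is refined by bisection, without locating any guard. Finally, in Section 5, the learner handles several clocks by adding smooth noise of its own, which brings the Hankel matrix above the threshold.

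**Related work.** Since [2], active learning has been developed for nondeterministic and alternating RTAs [4, 5], networks of RTAs [6], one-clock automata [7–9] and deterministic automata with several clocks [10, 11]. To our knowledge, all of these guarantees require exact delays. Dengler et al. [12] learn deterministic Mealy machines with random transition durations, but these durations do not select the transitions.

Functions of finite Hankel rank are learnable from exact values and counterexamples [13]. Low-rank distributions are learnable from conditional samples, under a conditioning assumption by Kakade et al. [14] and in general by Liu and Moitra [15]. The latter prevent errors from compounding by solving convex programs at prediction time. The closest technique is that of Golowich, Liu and Shetty [16], who learn language models of approximately low logit rank using linear programs and an elliptical potential. We borrow both ideas, optimization at prediction time and a determinant potential. Their theorem needs error $r^{-C}$ for a sufficiently large constant $C$, whereas our analysis of RTAs supplies the exponent $1$. They measure error on average and we measure it entrywise, so neither theorem contains the other.

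Bounding a log-determinant through spectral decay is familiar from kernel bandits [17]. A loss of $\sqrt r$, with lower bounds from nearly orthogonal vectors, is known for misspecified linear bandits and reinforcement learning [18, 19]. Adding all suffixes of a counterexample goes back to [20], and refining an ordered alphabet to [21]. Lemma 6 adapts the piecewise polynomial volume computation of [22].

**Structure.** Section 2 defines the automata, the channels and the queries. Section 3 presents the algorithm. Section 4 derives its complexity for RTAs and proves the lower bound. Section 5 treats several clocks, and Section 6 concludes.

## 2 Preliminaries

We fix a finite alphabet $\Sigma$, a length bound $\ell\ge1$ and rationals $\varepsilon,\delta\in(0,1/2)$. A timed word is a sequence $\omega=(\sigma_1,\tau_1)\cdots(\sigma_j,\tau_j)$, where $\tau_i\ge0$ is the delay before the action $\sigma_i$. The empty word is $\lambda$. We write $z^+=\max(z,0)$, and $\|\cdot\|$ is the Euclidean norm.

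We use two standard facts. By Hoeffding's inequality, the average of $N$ independent $[0,1]$-valued variables deviates from its mean by more than $s$ with probability at most $2e^{-2Ns^2}$. By the Eckart–Young theorem, if $M$ has singular values $s_1\ge s_2\ge\cdots$ and $M'$ has rank at most $r$, then $\sum_{i>r}s_i^2$ is at most the sum of the squared entries of $M-M'$.

### 2.1 Real-time automata and timing channels

**Definition 1** (Probabilistic RTA)**.** A probabilistic RTA is a tuple $\mathcal A=(Q,\Sigma,\Delta,q_0,F)$ with $n=|Q|$ locations, an initial location $q_0$ and accepting locations $F$. On reading $(\sigma,\tau)$ in $q$, it draws the next location from the distribution $\Delta(q,\sigma,\tau)$. For each $q$ and $\sigma$, there is a partition of $\mathbb R_{\ge0}$ into at most $m$ intervals on each of which $\Delta(q,\sigma,\cdot)$ is constant.

The canonical RTAs of [2] are special cases in which all distributions are point masses.

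**Definition 2** (Channel)**.** A monotone channel is a sequence of independent, identically distributed pairs $(\varphi_i,\xi_i)$, $i\ge0$. Here $\xi_i$ is a real random variable and $\varphi_i:\mathbb R\to\mathbb R_{\ge0}$ is a jointly measurable random nondecreasing function, which may depend on $\xi_i$. When delays $\tau_1,\tau_2,\ldots$ are requested, the automaton reads the delays
$$\tau_i'=\varphi_i(\tau_i-\xi_{i-1}).$$
The channel is *additive* if $\varphi_i(z)=(z+\zeta_i)^+$ for real random variables $\zeta_i$. The *behavior* $f(\omega)$ is the probability, over the channel and the independent choices of the automaton, that the run on the requested word $\omega$ ends in $F$.

An additive channel with $\xi_i=0$ is jitter in local time. An additive channel with $\zeta_i=\xi_i$ is latency in global time: action $i$ arrives $\xi_i$ late, and a negative gap is read as $0$. Definition 2 also covers random rescaling of each delay, rounding of delays to ticks, and combinations of these effects.

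**Example 1.** Let $\mathcal A$ accept the words with exactly two actions whose delays are both at least $2$. Let the latency be uniform on $[0,1]$. For $s,t\in[0,1]$, conditioning on $\xi_1=y$ gives
$$f\big((\sigma,2-s)(\sigma,2-t)\big)=\int_0^1(y-s)^+(1-t-y)^+\,dy=\tfrac16\big((1-s-t)^+\big)^3 .$$
For $s,t\in\{0,1/N,\ldots,(N-1)/N\}$, these values form an antitriangular matrix with nonzero antidiagonal. Hence the Hankel matrix of $f$ has rank at least $N$ for every $N$.

### 2.2 Learning from tests

A *test* on $\omega$ returns a fresh independent bit with mean $f(\omega)$. A *hypothesis* is a program computing a real function $h$ on timed words, without further tests. A *counterexample* is a word $\omega$ with $|\omega|\le\ell$ and $|h(\omega)-f(\omega)|>\varepsilon$. An *equivalence query* returns an arbitrary counterexample, or YES if there is none. When delays are restricted to a set $\mathbb T$, so are counterexamples.

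Running time counts computation steps and submitted actions, but not physical waiting. Real delays received from outside are only compared and copied, at unit cost.

**Example 2.** The following two targets explain the form of the learning goal.

(a) Let $\mathcal A$ accept the words of length $\ell$ with all delays in $[1,2)$, and let the jitter be uniform on $[-1,1]$. Then $f\le2^{-\ell}$ everywhere, so polynomially many tests cannot distinguish $\mathcal A$ from an automaton accepting nothing. We therefore learn $f$ rather than $\mathcal A$.

(b) Let $\mathcal A$ choose $i\in\{1,\ldots,p\}$ uniformly, read $x\in\{0,1\}^p$ and then a letter $j\in\{1,\ldots,p\}$, and accept if $i=j$ and $x_i=1$. It has $O(p^2)$ locations, and $f(xj)=x_j/p$. For $\varepsilon<1/(2p)$, a deterministic automaton with outputs needs $2^p$ locations to approximate $f$. We therefore cannot use deterministic automata as hypotheses.

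## 3 Learning real-time automata through a channel

### 3.1 Decay and variation

The algorithm uses only two properties of its target. Let $\mathbb T\subseteq\mathbb R_{\ge0}$, let $f:(\Sigma\times\mathbb T)^*\to[0,1]$, and let $A,V\ge1$.

**Definition 3** (Decay)**.** The function $f$ has *decay* $(A,\alpha)$ if, for every integer $r\ge1$, the matrix $(f(uv))_{|u|,|v|\le\ell+1}$ differs from some matrix of rank at most $r$ by at most $Ar^{-\alpha}$ in each entry.

**Definition 4** (Variation)**.** The function $f$ has *variation* $V$ if there is a nondecreasing $\Lambda:\mathbb T\to[0,V]$ such that
$$|f(u(\sigma,\tau)v)-f(u(\sigma,\tau')v)|\le|\Lambda(\tau)-\Lambda(\tau')|$$
whenever these words have length at most $\ell$.

Both properties are preserved when $\mathbb T$ is replaced by a subset.

**Theorem 1.** Under every monotone channel, the behavior of a probabilistic RTA has decay $(4n^2m,1)$ and variation $|\Sigma|nm$ on $\mathbb T=\mathbb R_{\ge0}$.

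*Proof.* Let $G_v(q,y)$ be the probability of accepting $v$ from location $q$ when the preceding value of $\xi$ is $y$. If $|u|=i$ and $q_i$ is the random location after $u$, then independence of the later pairs gives
$$f(uv)=\mathbb E\,G_v(q_i,\xi_i).$$
The function $G_\lambda(q,\cdot)$ is constant. For $v=(\sigma,\tau)v'$,
$$G_v(q,y)=\mathbb E_{(\varphi,\xi)}\sum_{q'}\Delta\big(q,\sigma,\varphi(\tau-y)\big)(q')\,G_{v'}(q',\xi).$$
Fix $(\varphi,\xi)$. Since $\varphi$ is monotone, the sum is a $[0,1]$-valued step function of $y$ with at most $m$ pieces. Hence $G_v(q,\cdot)$ has total variation at most $m$.

For an integer $p\ge1$, cut $\mathbb R$ at the quantiles of $\xi_0$ of orders $1/p,\ldots,(p-1)/p$. This gives fewer than $2p$ intervals $I$, each of which is a single point or has probability at most $1/p$. Choose $y_I\in I$. The matrix with entries
$$\sum_{q,I}\Pr[q_i=q,\ \xi_i\in I]\;G_v(q,y_I)$$
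has rank at most $2np$. Its entry differs from $f(uv)$ by at most
$$\sum_{q}\sum_I\Pr[\xi_i\in I]\,\sup_{y\in I}|G_v(q,y)-G_v(q,y_I)|\le nm/p .$$
For $r\ge2n$, take $p=\lfloor r/(2n)\rfloor\ge r/(4n)$. For $r<2n$, take the zero matrix. This proves the decay bound.

For the variation, form the common refinement of all guard partitions. It has at most $|\Sigma|nm$ intervals. Let $\iota(z)$ be the index, in increasing order, of the interval containing $z$, and put $\Lambda(\tau)=\mathbb E\,\iota(\varphi_1(\tau-\xi_0))$. For $\tau\le\tau'$, send $u(\sigma,\tau)v$ and $u(\sigma,\tau')v$ through the same realization of the channel. Only one perceived delay can differ. The difference of its two indices is a nonnegative integer with mean $\Lambda(\tau')-\Lambda(\tau)$. When this integer is zero, the two conditional acceptance probabilities agree. Markov's inequality gives the bound. ∎

In the rest of this section, $\mathbb T$ is a sorted list of at most $2^b$ delays, accessed by index, and $f$ is any function with decay $(A,\alpha)$ and variation $V$.

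### 3.2 Tests and the observation table

The first time the learner needs the value of a word $\omega$, it averages a fixed number of tests and stores the result as $g(\omega)$. Until the proof of Theorem 2, we assume that all stored values satisfy
$$|g(\omega)-f(\omega)|\le\nu,\qquad\text{where }\nu\le\varepsilon/8. \tag{1}$$
For sets of words $X$ and $Y$, let $g(X,Y)$ be the matrix $(g(xy))_{x\in X,\,y\in Y}$.

**Definition 5** (Observation table)**.** An observation table consists of finite sets $S,E\ni\lambda$ of words of length at most $\ell$, and a partition $P$ of $\mathbb T$ into blocks of consecutive delays. Its alphabet is $\Gamma=\Sigma\times\{\min I:I\in P\}$. It stores the $S\times E$ matrices
$$H=(g(se))_{s,e},\qquad H_a=(g(sae))_{s,e}\quad(a\in\Gamma).$$

We put $S^+=S\cup S\Gamma$ and $E^+=E\cup\Gamma E$. The word $\bar\omega\in\Gamma^*$ is obtained from $\omega$ by replacing each delay by the least element of its block. No closedness or consistency condition is imposed.

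### 3.3 Hypothesis construction

Let $\eta=\varepsilon/(32\ell)$, and let $c_0\in\mathbb R^S$ be the unit row vector at $\lambda$. Given $\omega$ with $\bar\omega=a_1\cdots a_j$, let $c_1,\ldots,c_j\in\mathbb R^S$ be the row vectors minimizing
$$J=\sum_{i=1}^j\Big(\|c_iH-c_{i-1}H_{a_i}\|^2+\eta^2\|c_i\|^2\Big). \tag{2}$$
The hypothesis is
$$h(\omega)=c_j\,g(S,\lambda).$$

The quadratic function $J$ is strictly convex, so $h(\omega)$ is computed exactly in polynomial time by solving a rational linear system. Eliminating $c_1,c_2,\ldots$ in order evaluates $h$ in one pass over the word with $O(|S|^2)$ stored numbers, as in a Kalman filter.

**Definition 6** (Covered words)**.** A prefix $u$ is *covered* if there is a row vector $c$ with
$$\|c\|\le1,\qquad\|g(u,E^+)-c\,g(S,E^+)\|\le\eta .$$
A suffix $v$ is *covered* if there is a column vector $d$ with
$$\|d\|\le1,\qquad\|g(S^+,v)-g(S^+,E)\,d\|\le\eta .$$

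This notion is used only in the analysis, for words that are about to enter the table. Members of $S$ are covered prefixes, and members of $E$ are covered suffixes.

**Lemma 1.** If $|\omega|\le\ell$ and all prefixes and suffixes of $\bar\omega$ are covered, then $|h(\omega)-g(\bar\omega)|\le\varepsilon/4$.

*Proof.* Let $\bar\omega=a_1\cdots a_j$. If $j=0$, the error is zero, so assume $j\ge1$. Put $u_i=a_1\cdots a_i$ and $v_i=a_{i+1}\cdots a_j$. Let $c_i^*$ and $d_i$ witness that these words are covered, with $c_0^*=c_0$.

We first bound the minimum of $J$. The vector $c_i^*H$ is within $\eta$ of $g(u_i,E)$. This row equals $g(u_{i-1},a_iE)$, which is within $\eta$ of $c_{i-1}^*H_{a_i}$. So $J\le5j\eta^2$ at $(c_i^*)$, and hence also at the minimizer $(c_i)$. By the Cauchy–Schwarz inequality,
$$\sum_{i=1}^j\|c_iH-c_{i-1}H_{a_i}\|\le\sqrt5\,j\eta,\qquad\sum_{i=1}^j\|c_i\|\le\sqrt5\,j. \tag{3}$$

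Now put $z_i=c_i\,g(S,v_i)$, so that $z_0=g(\bar\omega)$ and $z_j=h(\omega)$. The column $g(S,v_i)$ is within $\eta$ of $Hd_i$. The column $g(S,v_{i-1})=g(Sa_i,v_i)$ is within $\eta$ of $H_{a_i}d_i$. Since $\|d_i\|\le1$,
$$|z_i-z_{i-1}|\le\|c_iH-c_{i-1}H_{a_i}\|+\eta\|c_i\|+\eta\|c_{i-1}\| .$$
Summing over $i$ and using (3) gives $|z_j-z_0|\le(3\sqrt5\,j+1)\eta\le8\ell\eta=\varepsilon/4$. ∎

### 3.4 Equivalence query and counterexample processing

On receiving a counterexample $\omega$, the learner obtains $g(\omega)$ and $g(\bar\omega)$ and distinguishes two cases.

**Partition round.** If $|g(\omega)-g(\bar\omega)|>\varepsilon/2$, it splits every nonsingleton block containing a delay of $\omega$ into a lower and an upper half, whose sizes differ by at most one.

**Table round.** Otherwise, it adds all prefixes of $\bar\omega$ to $S$ and all suffixes of $\bar\omega$ to $E$.

The sets $S$, $E$ and $\Gamma$ only grow.

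**Lemma 2.** Starting from $P=\{\mathbb T\}$, there are at most $T_1=\lfloor4bV\ell/\varepsilon\rfloor$ partition rounds. Consequently $|\Gamma|\le|\Sigma|(1+\ell T_1)$.

*Proof.* In a partition round, (1) gives $|f(\omega)-f(\bar\omega)|>\varepsilon/4$. Change the delays of $\omega$ into those of $\bar\omega$ one at a time. By Definition 4, some delay of $\omega$ lies in a block $I$ with
$$\Lambda(\max I)-\Lambda(\min I)>\varepsilon/(4\ell),$$
and this block is split. Blocks of equal depth in the bisection tree are disjoint intervals of $\mathbb T$, so at most $4V\ell/\varepsilon$ of them satisfy this inequality. Nonsingleton blocks occur at no more than $b$ depths, and each is split at most once. Finally, a round increases the number of blocks by at most $\ell$. ∎

To count table rounds, we define, for a matrix $M$ with singular values $s_i$,
$$\Phi(M)=\log_2\det\big(I+\eta^{-2}M^\top M\big)=\sum_i\log_2\big(1+s_i^2/\eta^2\big).$$
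The *potential* of the table is
$$\Psi=\Phi\big(g(S,E^+)\big)+\Phi\big(g(S^+,E)\big)\ge0 .$$

**Lemma 3.** No round decreases $\Psi$, and each table round increases it by at least $1$.

*Proof.* Append a row $x$ to a matrix $M$, and put $y=x(\eta^2I+M^\top M)^{-1}$. By the determinant formula for a rank-one update, $\Phi$ grows by $\log_2(1+xy^\top)$. For $c=yM^\top$ we have $x-cM=\eta^2y$, and therefore
$$xy^\top=\|c\|^2+\eta^{-2}\|x-cM\|^2. \tag{4}$$
So appending a row never decreases $\Phi$. Since $\Phi(M)=\Phi(M^\top)$, the same holds for columns. This proves the first claim.

In a table round,
$$|h(\omega)-g(\bar\omega)|>\varepsilon-\nu-\varepsilon/2>\varepsilon/4 .$$
By Lemma 1, some prefix or suffix of $\bar\omega$ is not covered by the old table. Suppose that it is a prefix $u$, so that $u\notin S$. Append the row $g(u,E^+)$ to $g(S,E^+)$ before making the other additions. The right side of (4) exceeds $1$, since otherwise $c$ would witness that $u$ is covered. So the first term of $\Psi$ grows by at least $1$. An uncovered suffix increases the second term in the same way. ∎

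### 3.5 Learning algorithm

**Algorithm 1** Learning from tests

```
S ← {λ};  E ← {λ};  P ← {𝕋};
loop
    fill the table by tests and define h by (2);
    if equivalence_query(h) = YES then return h;
    ω ← the counterexample;  ω' ← ω rounded down to the minima of its blocks;
    if |g(ω) − g(ω')| > ε/2 then
        halve every nonsingleton block containing a delay of ω;
    else
        add the prefixes of ω' to S and the suffixes of ω' to E;
    end if
end loop
```

**Theorem 2.** Fix $\alpha>1/2$. Let $f$ have decay $(A,\alpha)$ and variation $V$ on at most $2^b$ delays, with $A$ and $V$ given. There is a number $T$, polynomially bounded in $A,V,b,|\Sigma|,\ell$ and $1/\varepsilon$, such that with probability at least $1-\delta$ Algorithm 1 receives fewer than $T$ counterexamples, however they are chosen. Its running time, its number of tests and the time to evaluate $h$ are polynomial in these parameters and $\log(1/\delta)$. All tested words have length at most $2\ell+1$.

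*Proof.* Set
$$B=\frac{4\ell^2\big(1+|\Sigma|(1+\ell T_1)\big)}{\eta^2},\qquad p=\Big\lceil\frac2{2\alpha-1}\Big\rceil,\qquad N=\lceil32BA^2\rceil+64(2p+3)^2,$$
$$T_2=N^{p+1},\qquad T=T_1+T_2,\qquad\nu=\frac1{BT_2}\le\frac\varepsilon8 .$$
We cut the run off once $T$ counterexamples have been processed and the table has been refilled. Up to that point, at most $W=2|\Sigma|(1+\ell T)^3+2T$ words are estimated. We use $\lceil\nu^{-2}\ln(2W/\delta)\rceil$ fresh tests for each. By Hoeffding's inequality and a union bound, (1) holds throughout with probability at least $1-\delta$. Assume that it does.

Suppose that $T_2$ table rounds occur, and consider the refilled table just after the $T_2$-th. We have $|S|,|E|\le2\ell T_2$. By Lemma 2, each of the two matrices in $\Psi$ has at most $\eta^2BT_2^2$ entries, all in $[0,1]$. Each is also entrywise within $Ar^{-\alpha}+\nu$ of rank $r$. Its singular values therefore satisfy
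$$s_1^2\le\eta^2BT_2^2,\qquad\sum_{i>r}s_i^2\le\eta^2BT_2^2\,(Ar^{-\alpha}+\nu)^2 .$$
Using $\log_2(1+z)\le2z$ for the terms with $i>r$, we obtain
$$\Psi\le2r\log_2(1+BT_2^2)+8BA^2T_2^2\,r^{-2\alpha}+8BT_2^2\nu^2. \tag{5}$$

Take $r=N^p$. Each term of (5) is then at most $T_2/4$:

- Since $1+BT_2^2\le N^{2p+3}$ and $\log_2N\le\sqrt N$, the first term is at most $2(2p+3)T_2/\sqrt N\le T_2/4$.
- Since $T_2r^{-2\alpha}=N^{1-p(2\alpha-1)}\le1/N$, the second term is at most $8BA^2T_2/N\le T_2/4$.
- The third term equals $8/B\le T_2/4$.

Thus $\Psi<T_2$, contradicting Lemma 3. Hence there are fewer than $T_2$ table rounds and at most $T_1$ partition rounds, and the cut-off is not reached. The remaining claims follow from the size of the table and the form $se$ or $sae$ of its entries. ∎

## 4 Complexity

### 4.1 Real-time automata in discrete and continuous time

We first record the usual replacement of equivalence queries by sampling [1], adapted to tests.

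**Lemma 4.** Suppose that a learner run with accuracy $\varepsilon/4$ receives, with probability at least $1-\delta/3$, fewer than $T$ counterexamples, however they are chosen. Let $D$ be a distribution on words of length at most $\ell$ over its set of delays. Then its equivalence queries can be replaced by $\mathrm{poly}(T,1/\varepsilon,\log(1/\delta))$ tests and unlabeled samples from $D$, so that with probability at least $1-2\delta/3$ the output satisfies
$$\Pr_{\omega\sim D}\big[|h(\omega)-f(\omega)|>3\varepsilon/4\big]\le\varepsilon/2 .$$

*Proof.* For each of at most $T$ queries, draw $\lceil(2/\varepsilon)\ln(6T/\delta)\rceil$ fresh words and estimate $f$ on them within $\varepsilon/4$. Use enough fresh tests that all these estimates are accurate with probability at least $1-\delta/6$. Return a word whose estimate differs from $h$ by more than $\varepsilon/2$, and answer YES if there is none.

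A returned word has true error above $\varepsilon/4$, so it is a valid counterexample. A sampled word with true error above $3\varepsilon/4$ prevents the answer YES. Hence a hypothesis violating the conclusion passes a given query with probability at most $\delta/(6T)$. A union bound completes the proof. ∎

**Theorem 3.** Let $f$ be the behavior of an unknown probabilistic RTA under an unknown monotone channel, and let the bounds $n$ and $m$ be given. Each of the following is achieved with probability at least $1-\delta$.

(a) For a grid $\mathbb T$ of $2^b$ delays, tests and equivalence queries yield $h$ with $|h(\omega)-f(\omega)|\le\varepsilon$ for all words over $\mathbb T$ of length at most $\ell$. The time is polynomial in $n,m,|\Sigma|,b,\ell,1/\varepsilon$ and $\log(1/\delta)$.

(b) For any distribution $D$ on words of length at most $\ell$ with real delays, tests and unlabeled samples from $D$ yield $h$ with $\Pr_{\omega\sim D}[|h(\omega)-f(\omega)|>\varepsilon]\le\varepsilon$. The time is polynomial in $n,m,|\Sigma|,\ell,1/\varepsilon$ and $\log(1/\delta)$.

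*Proof.* Part (a) follows from Theorems 1 and 2 with $\alpha=1$.

For (b), take $V$ and $\Lambda$ from Theorem 1, and put $\theta=\varepsilon/(4\ell)$. The sets $\{\tau:s\theta\le\Lambda(\tau)<(s+1)\theta\}$, $s\in\mathbb N$, partition $\mathbb R_{\ge0}$ into at most $N_0=\lfloor V/\theta\rfloor+1$ intervals, which we call levels. Put $\beta=\varepsilon/(2\ell N_0)$. The learner draws $\lceil\beta^{-1}\ln(3\ell N_0/\delta)\rceil$ words and lets $\mathbb T$ consist of $0$ and their delays. Let $\lfloor\omega\rfloor$ denote $\omega$ with all delays rounded down to $\mathbb T$. If rounding moves no delay out of its level, then
$$|f(\omega)-f(\lfloor\omega\rfloor)|\le\ell\theta=\varepsilon/4. \tag{6}$$

Fix a position $i$ and a level $I$. Let $\mu(X)$ be the probability under $D$ that the $i$-th delay exists and lies in $X\cap I$. We bound the $\mu$-measure of the delays that are rounded out of $I$. If $\mu(I)\le\beta$, it is at most $\beta$. Otherwise, let $x=\inf\{y:\mu([0,y])\ge\beta\}$, so that $\mu([0,x))\le\beta\le\mu([0,x])$. Except with probability $\delta/(3\ell N_0)$, some sampled delay lies in $I\cap[0,x]$. Then every $\tau\ge x$ in $I$ is rounded within $I$, and the measure is again at most $\beta$.

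Summing over $i$ and $I$, with probability at least $1-\delta/3$ inequality (6) holds outside a set of $D$-measure $\varepsilon/2$. Now run Algorithm 1 on $\mathbb T$, apply Lemma 4 to the distribution of $\lfloor\omega\rfloor$, and output $\omega\mapsto h(\lfloor\omega\rfloor)$. Adding the errors and the failure probabilities proves (b). ∎

For a deterministic target, part (a) also recovers the language wherever the channel preserves it. If the noise-free verdict on a grid word of length at most $\ell$ survives the channel with probability above $1/2+\varepsilon$, then comparing $h$ with $1/2$ gives that verdict.

### 4.2 Optimality of the exponent

**Theorem 4.** Let $\Sigma=\{0,1\}$, $|\mathbb T|=1$ and $\ell=2p$. There is a family of $\{0,1\}$-valued functions with decay $(3\sqrt p,1/2)$ and variation $1$ such that every randomized learner, on some member and against some teacher, needs at least $2^{p-1}$ queries in expectation to obtain YES. This holds for arbitrary hypotheses and unlimited computation.

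*Proof.* We omit the delays; the variation bound is trivial. For $X\subseteq\{0,1\}^p$, let $f_X$ be the indicator of $\{xx:x\in X\}$. The $1$-entries of its Hankel matrix are partitioned into the rectangles
$$\{u\}\times\{v:f_X(uv)=1\}\quad(|u|\le p),\qquad\{u:f_X(uv)=1\}\times\{v\}\quad(|v|<p).$$
A prefix or suffix of $xx$ of length at least $p$ determines $x$. Hence distinct nonempty rectangles share no row and no column. There are at most $2^{p+2}$ of them.

Give each nonempty rectangle an independent uniform vector in $\{\pm r^{-1/2}\}^r$. Give each row and column the vector of its rectangle, or zero if it has none. The inner products form a matrix of rank at most $r$, which is exact on the rectangles. By Hoeffding's inequality, the inner product for two distinct rectangles exceeds $3\sqrt{p/r}$ in absolute value with probability at most $2e^{-9p/2}$. There are fewer than $2^{2p+3}$ pairs, and $2^{2p+4}e^{-9p/2}<1$. So some choice of vectors proves the decay bound.

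Now draw $X$ uniformly, revealing its $2^p$ membership bits only when needed. A test reveals at most one bit. On an equivalence query, the teacher reveals the remaining bits in a fixed order and stops at the first $x$ for which $xx$ is a counterexample. If the bits run out, it gives any correct answer. Since $\varepsilon<1/2$, each new bit stops the scan with probability at least $1/2$. Thus, given the past, each query reveals at most two bits in expectation. The answer YES comes only after all $2^p$ bits have been revealed, so the expected number of queries is at least $2^{p-1}$. Some $X$ attains this average. ∎

## 5 Learning timed automata with several clocks

**Definition 7** (Probabilistic timed automaton)**.** A probabilistic timed automaton with $k\ge1$ clocks and constant $K\in\mathbb N_{>0}$ has configurations $(q,x)\in Q\times\mathbb R_{\ge0}^k$, starts in $(q_0,0)$ and accepts in the locations $F$. On reading $(\sigma,\tau)$, it adds $\tau$ to every clock, draws a pair $(q',Y)$ from a distribution $\Delta(q,\sigma,x+\tau)$, moves to $q'$ and resets the clocks in $Y$. The distribution depends on the clocks only through their comparisons with $0,1,\ldots,K$.

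This includes all complete deterministic timed automata in the sense of [23]. Throughout this section, the channel is additive and
$$|\zeta_i|\le K,\qquad|\xi_i|\le K,\qquad\zeta_i\text{ has a density bounded by }\rho\ge1. \tag{7}$$
Larger bounded noise is accommodated by increasing $K$. We put $L=2\ell+1$ and $p=k+1$.

### 5.1 Smoothing the behavior

**Lemma 5.** If two words of length at most $L$ have the same actions and their corresponding delays differ by at most $\beta$, then their values under $f$ differ by at most $4\rho KL^3\beta$. Replacing a delay above $3K+1$ by $3K+1$ does not change $f$.

*Proof.* Use the same realization of the channel for both words. For the first word, write $X_i=\tau_i+\zeta_i-\xi_{i-1}$. Every clock value that can be tested is a window sum $X_i^++\cdots+X_j^+$. If all window sums of the two words compare alike with $0,\ldots,K$, then the conditional acceptance probabilities agree.

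Consider the event that, for some $i\le j$ and $d\in\{0,\ldots,K\}$,
$$|X_i^++\cdots+X_{j-1}^++X_j-d|\le L\beta .$$
Conditioning on the pairs with index below $j$, each such inequality has probability at most $2\rho L\beta$. There are at most $2KL^2$ of them, so the event has probability at most $4\rho KL^3\beta$.

Outside this event, the case $i=j$, $d=0$ shows that each $X_j$ is nonzero and has the same sign for both words. A window without a positive term has sum $0$ for both. For any other window, take $j$ to be the position of its last positive term. Its sum is then more than $L\beta$ away from each of $0,\ldots,K$, and it changes by at most $L\beta$ between the words. This proves the first claim.

For the second, $\tau_i\ge3K+1$ implies $X_i>K$, so every window containing position $i$ has sum above $K$. ∎

Let $\gamma=1/\lceil8\rho KL^3(p+2)/\varepsilon\rceil$, and let $\mathbb T$ consist of the multiples of $\gamma$ in $[0,3K+1]$. Let $U$ be a sum of $p+2$ independent uniform variables on $[0,\gamma]$. Define $f^\gamma(\omega)$ as the mean of $f$ after an independent copy of $U$ is added to each delay of $\omega$. The learner can test $f^\gamma$ by adding these variables itself. Writing $\lfloor\omega\rfloor$ for rounding down to $\mathbb T$, Lemma 5 gives
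$$|f(\omega)-f^\gamma(\lfloor\omega\rfloor)|\le\varepsilon/2\qquad(|\omega|\le\ell). \tag{8}$$

The density $\psi$ of $U$ is supported on $[0,(p+2)\gamma]$. Differentiating it replaces one uniform factor of the convolution by a difference quotient of step $\gamma$. The convolution of two uniform factors is continuous and bounded by $1/\gamma$. Hence
$$\psi\in C^p(\mathbb R),\qquad|\psi^{(p)}|\le2^p/\gamma^{p+1}. \tag{9}$$

### 5.2 Decay of the smoothed behavior

Fix an integer $M\ge1$. A *mesh interval* is a set $[i/M,(i+1)/M)$ with $i\in\mathbb Z$. Two valuations $x,x'$ lie in the same *cell* if $Mx$ and $Mx'$ have the same integer parts, the same integer coordinates and the same weak order of fractional parts. For fixed actions $\sigma_1,\ldots,\sigma_j$ and $z\in\mathbb R^j$, let $\mathrm{Acc}(q,x;z)$ be the probability that the automaton, without a channel, accepts $(\sigma_1,z_1^+)\cdots(\sigma_j,z_j^+)$ from $(q,x)$.

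**Lemma 6.** Let $\psi_1,\ldots,\psi_j$ have bounded support and be polynomials of degree below $p$ on each mesh interval. Then, for each $q$,
$$\Theta(q,x)=\int_{\mathbb R^j}\mathrm{Acc}(q,x;z)\prod_i\psi_i(z_i)\,dz$$
is a polynomial in $x$ of degree at most $jp$ on each cell.

*Proof.* We use induction on $j$. For $j=0$, the function is constant. Otherwise, let $\Theta'$ be the function for the actions and factors with indices $2,\ldots,j$, and put
$$\Xi(x)=\sum_{q',Y}\Delta(q,\sigma_1,x)(q',Y)\;\Theta'(q',x[Y:=0]).$$
The distribution $\Delta(q,\sigma_1,\cdot)$ is constant on cells, and a reset maps each cell into a cell. So $\Xi$ is a polynomial of degree at most $(j-1)p$ on each cell. Moreover,
$$\Theta(q,x)=\Xi(x)\int_{-\infty}^0\psi_1(z)\,dz+\sum_{i\ge0}\int_{i/M}^{(i+1)/M}\psi_1(z)\,\Xi(x+z)\,dz,$$
and the sum is finite.

Let $x$ range over one cell. Split the $i$-th integral at the points $(i+1-\mathrm{frac}(Mx_c))/M$, one for each clock $c$. These points are affine functions of $x$, and their order is fixed. On each open piece, $x+z$ stays in one cell, which does not depend on $x$. Each piece therefore contributes the integral of a polynomial of degree at most $jp-1$ between affine limits. This is a polynomial in $x$ of degree at most $jp$. ∎

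**Lemma 7.** The function $f^\gamma$ has decay $(A,1)$ with $A=2^pCR$, where
$$C=2L(p+6)(4/\gamma)^p,\qquad R=n(6KLp^2)^p .$$

*Proof.* As in Theorem 1, $f^\gamma(uv)=\mathbb E\,G_v(q,x,y)$. Here $(q,x)$ is the random configuration after $u$, the number $y\in[-K,K]$ is the last value of $\xi$, and $G_v$ is the probability of accepting the smoothed word $v$ from there. Capping clocks at $K+1$ does not change $G_v$, so we take $x\in[0,K+1]^k$. It suffices to approximate all $G_v$ with $|v|\le\ell+1$ uniformly by members of one linear space of small dimension.

Let $\mathcal V_M$ be the space of functions that, for each location, each cell of $x$ and each mesh interval of $y$, are polynomials of degree at most $Lp$ in $x$ and below $p$ in $y$. At most $(3KMp)^k$ cells and $3KM$ mesh intervals are relevant. Hence
$$\dim\mathcal V_M\le n\,(3KMp)^k\,(2Lp)^k\cdot3KMp\le RM^p .$$

Clearly $G_\lambda\in\mathcal V_M$. Let $v=(\sigma_1,\tau_1)\cdots(\sigma_j,\tau_j)$ with $1\le j\le L$, and number the channel variables along $v$. Put $\mu_1=\tau_1+\zeta_1$ and $\mu_i=\tau_i+\zeta_i-\xi_{i-1}$ for $i\ge2$. Then
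$$G_v(q,x,y)=\mathbb E_\mu\int\mathrm{Acc}(q,x;z)\,\psi(z_1+y-\mu_1)\prod_{i\ge2}\psi(z_i-\mu_i)\,dz. \tag{10}$$

Assume $M^p\ge C$, which implies $M\ge1/\gamma$, and write $[z]=\lfloor Mz\rfloor/M$. In (10), replace each factor by the Taylor polynomial of $\psi$ of degree $p-1$. Expand around $[z_1]+[y]-\mu_1$ for the first factor and around $[z_i]-\mu_i$ for the others.

By (9), each factor changes by at most $\gamma^{-1}(4/(\gamma M))^p$. It does not change when its argument is farther than $2/M$ from the support of $\psi$. So its change in $L^1(dz_i)$ is at most
$$(p+6)\big(4/(\gamma M)\big)^p=\frac{C}{2LM^p}.$$
The original factors have $L^1$-norm $1$, and $0\le\mathrm{Acc}\le1$. Thus (10) changes by at most
$$\Big(1+\frac C{2LM^p}\Big)^L-1\le\frac C{M^p}.$$

For $y$ in a fixed mesh interval, the new first factor is a polynomial of degree below $p$ in $y$. Its coefficients, as functions of $z_1$, satisfy the assumption of Lemma 6, and so do the other new factors. Hence the new integral belongs to $\mathcal V_M$ for every $\mu$. So does its expectation, because $\mathcal V_M$ has finite dimension. The Hankel matrix is therefore entrywise within $C/M^p$ of rank $RM^p$.

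For $r\le A$, the zero matrix has error at most $A/r$. For $r>A$, take $M=\lfloor(r/R)^{1/p}\rfloor$. Then $RM^p\le r$ and $M^p\ge r/(2^pR)>C$, and the error is at most $2^pCR/r=A/r$. ∎

### 5.3 The learning theorem

**Theorem 5.** Let $f$ be the behavior of an unknown probabilistic timed automaton with $n$ locations, $k$ clocks and constant $K$, under an unknown additive channel satisfying (7). Let $n,k,K$ and $\rho$ be given. With probability at least $1-\delta$, tests and equivalence queries yield $h$ with $|h(\omega)-f(\omega)|\le\varepsilon$ for all words of length at most $\ell$ with real delays, in time
$$\mathrm{poly}\big(n,|\Sigma|,\log(1/\delta)\big)\cdot(kK\ell\rho/\varepsilon)^{O(k)} .$$
With unlabeled samples in place of equivalence queries, the guarantee of Theorem 3(b) is achieved within the same bound.

*Proof.* On $\mathbb T$, the function $f^\gamma$ has variation $|\mathbb T|$, as is seen by letting $\Lambda$ be the index of a delay. By Lemma 7, it has decay $(A,1)$ with $A=n\,(kK\ell\rho/\varepsilon)^{O(k)}$.

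Run Algorithm 1 on $f^\gamma$ with accuracy $\varepsilon/2$ and confidence parameter $\delta/2$, and submit $\omega\mapsto h(\lfloor\omega\rfloor)$ to the teacher. If $\omega$ is a counterexample for $f$, then (8) gives
$$|h(\lfloor\omega\rfloor)-f^\gamma(\lfloor\omega\rfloor)|>\varepsilon/2 .$$
So $\lfloor\omega\rfloor$ is a valid counterexample for the run, and Theorem 2 gives the time bound.

The learner need not generate real numbers. All tested words have length at most $L$. By Lemma 5, sampling the uniform variables with logarithmically many bits, relative to the running time and $1/\delta$, changes the law of the whole sequence of answers by at most $\delta/2$ in total variation. The last claim follows from Lemma 4. ∎

## 6 Conclusion

Exact control of time is not needed to learn the observable behavior of a real-time automaton. Acceptance probabilities on words of bounded length can be learned in polynomial time through every monotone channel with independent, identically distributed disturbances. For a fixed number of clocks, the same holds under bounded additive noise, with polynomial dependence on the largest constant and on the density bound. The underlying reason is that Angluin's method does not require a Hankel matrix of finite rank. Decay with any exponent above $1/2$ is enough, and this threshold cannot be lowered.

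The polynomials in our bounds have large degree, and the algorithm has not been implemented. We leave open whether a polynomial-time learner can output a probabilistic automaton, and whether the density assumption of Theorem 5 can be removed.
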